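# Batched Learning in Generalized Linear Contextual Bandits with Smoothly Drifting Contexts

Claude

*Autonomous unpublished manuscript*

## Abstract

A decision maker who fixes in advance the times at which feedback is collected needs very few batches when contexts are i.i.d., and polynomially many when they are arbitrary. We study what lies between. The contexts are independent, and their law and features are Hölder functions of time of order $\alpha$. We consider generalized linear contextual bandits with general decision sets, unit-norm features and parameter, a link whose slope lies between two positive constants, dimension $d\ge3$ and horizon $T\ge d^2$. For $M$ batches on a grid fixed in advance, we show that the minimax regret is, up to logarithmic factors,
$$d\sqrt T+\frac{\sqrt{\min(d,M)}\,T}{M^{1+\alpha}}+\frac{(dT)^{2/3}}{M}.$$
The last term does not improve with smoothness. It is forced by a single context sequence that is affine in time and known beforehand, and it disappears if only the mix of individuals drifts. For fixed $d$, matching the fully online regret therefore takes about $T^{1/(2+2\alpha)}$ batches when $\alpha\le2$, and about $T^{1/6}$ batches for every $\alpha\geq 2$. The upper bound is attained by an algorithm with a squared exploration bonus that does not need to know $\alpha$.

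## 1 Introduction

Clinical trials and marketing campaigns choose an action for each individual, but read the outcomes only at a few scheduled dates. Meanwhile the individuals change. Patients age, the case mix of a clinic shifts, and an established product slowly loses its appeal. Such changes are seldom abrupt, and one might hope that a slowly changing population is nearly as easy to serve as a stationary one.

The theory of batched bandits, developed for multi-armed problems by Perchet et al. (2016) and Gao et al. (2019), mostly treats two extreme models of the contexts. For i.i.d. contexts, $O(\log\log T)$ batches give near-optimal regret in linear models (Han et al., 2020; Ruan et al., 2021; Zhang et al., 2021; Hanna et al., 2023). Sawarni et al. (2024) and Yu and Oh (2026) give generalized linear versions. For arbitrary contexts, Han et al. (2020) showed that polynomially many batches are needed with finitely many actions.

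The work closest to ours is Ren et al. (2022), on generalized linear contextual bandits (GLCB) with general decision sets and arbitrary contexts. They proved an upper bound $\tilde O(d\sqrt T+dT/M)$, an order also obtained by Chan et al. (2021). They also proved a lower bound whose batching term is $\sqrt{\min(d,M)}\,T/M$. They left open both the gap between these bounds and the improvement available from restricting how contexts are generated.

Their lower bound introduces a new direction abruptly at the start of a batch. This suggests that smooth change should remove the polynomial cost of batching, since the next batch can then be extrapolated from the last one. Existing results do not decide the matter. Yu and Oh (2026) relax the i.i.d. assumption, but require consecutive batches to share a conditional law. Qin and Zhang (2026) analyze a doubling schedule under a bounded shift of the context distribution, and Buyukkalayci et al. (2026) treat mixing Markov contexts. In smooth non-stationary bandits (Jia et al., 2023; Suk, 2024) it is the unknown reward function that moves. Here the reward parameter is fixed and only the observed contexts move.

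### 1.1 Our Contributions

All results assume the bounded model of Section 2, with $d\ge3$ and $T\ge d^2$. Except in Proposition 5.4, the grid is fixed in advance.

First, we prove that smoothness helps only up to a point. When the contexts drift with Hölder order $\alpha$, every algorithm has worst-case regret at least of order
$$d\sqrt T+\sqrt{\min(d,M)}\,T/M^{1+\alpha}+(dT)^{2/3}/M$$
(Theorem 3.1). The third term comes from an incumbent action whose feature vector moves linearly in time. At some point in the middle of a batch, the incumbent is overtaken. To know which challenger to switch to, the learner must have tested the challengers while they were still clearly worse. For $d=3$ this example has three actions.

Second, we give an algorithm that matches all three terms without knowing $\alpha$. It is within a factor $O(\log T)$ of the lower bound once $M\ge2\log_2(4T)$ (Theorem 4.1). If the features are fixed and only the law of the individuals drifts, a different tuning removes the third term. For fixed $d$, the number of batches needed for regret $\tilde O(\sqrt T)$ is therefore as follows, up to logarithmic factors.

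| What drifts | $0\le\alpha\le2$ | $\alpha>2$ |
|---|---|---|
| Law of the individuals only | $T^{1/(2+2\alpha)}$ | $T^{1/(2+2\alpha)}$ |
| Law and features | $T^{1/(2+2\alpha)}$ | $T^{1/6}$ |

The case $\alpha=0$ allows arbitrary context sequences. It shows that the batching term in the lower bound of Ren et al. (2022) is tight up to logarithms. The $T^{1/6}$ barrier is a cost of committing to the grid: on the same example, $O(d\log T)$ batches suffice if each length may be chosen when its batch starts (Proposition 5.4).

## 2 Problem Formulation

### 2.1 Notation

We write $[n]=\{1,\dots,n\}$, $a\wedge b=\min(a,b)$ and $\|y\|_A=\sqrt{y^\top Ay}$. The order $\preceq$ is the positive semidefinite order. The letters $c,C$ denote positive constants that depend only on the parameters $\alpha,\kappa,L$ defined below, and may change between lines. The symbols $\tilde O$ and $\tilde\Theta$ hide such constants and powers of $\log T$.

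### 2.2 Generalized Linear Contextual Bandits

The context in round $t\in[T]$ is $x_t=(z_t,t/T)$, where $z_t$ describes an individual and $t/T$ is calendar time. A feature map $\phi(z,u,a)\in\mathbf R^d$ is given, and we write $\phi_t(z,a)=\phi(z,t/T,a)$. Action $a_t\in\mathcal A$ yields the reward
$$r_t=\mu(\langle\phi_t(z_t,a_t),\theta^\star\rangle)+\xi_t .$$
We assume $\|\phi\|_2\le1$ and $\|\theta^\star\|_2\le1$. The noise variables have mean zero and variance at most one, and are independent of each other and of the contexts. The set $\mathcal A$ is arbitrary, provided the maxima and suprema below are measurable and the maxima are attained. This holds, for example, if $\mathcal A$ is finite.

The link $\mu$ is known and continuously differentiable, with $0<\kappa\le\mu'\le L$ on $[-1,1]$. We extend it affinely outside this interval, so that these bounds hold on $\mathbf R$. Convexity is not required. Throughout, $d\ge3$, $T\ge d^2$ and $1\le M\le T$.

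For $\alpha>0$ let $\ell=\lceil\alpha\rceil-1$. A map $f$ from $[0,1]$ into a Banach space is *$\alpha$-smooth* if it has $\ell$ continuous derivatives and
$$\|f^{(i)}(u)\|\le1\quad(1\le i\le\ell),\qquad \|f^{(\ell)}(u)-f^{(\ell)}(u')\|\le|u-u'|^{\alpha-\ell}.$$
By convention, every map is $0$-smooth.

**Definition 2.1.** *An instance belongs to $\mathbf D_\alpha$ if the following hold.*

1. *The $z_t$ are independent, and $z_t$ has density $p_t=p(t/T)$ with respect to a measure $\nu$, where $p:[0,1]\to L^1(\nu)$ is $\alpha$-smooth.*
2. *For every $(z,a)$, the curve $u\mapsto\phi(z,u,a)$ is $\alpha$-smooth in Euclidean norm.*

*It belongs to $\mathbf D_\alpha^\circ$ if, in addition, $\phi$ does not depend on $u$.*

I.i.d. contexts belong to every one of these classes, and every deterministic context sequence belongs to $\mathbf D_0$. A changing case mix is modeled by $\mathbf D^\circ_\alpha$. A covariate such as age or list price that moves over time calls for $\mathbf D_\alpha$.

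### 2.3 Batched Learning

We use the protocol of Ren et al. (2022). Before round one, an algorithm fixes a grid $0=t_0<t_1<\dots<t_{M'}=T$ with $M'\le M$. Batch $m$ is $I_m=\{t_{m-1}+1,\dots,t_m\}$ and has length $n_m$. An action in batch $m$ may depend on the contexts seen so far, on earlier actions, on internal randomness, and on the rewards of batches $1,\dots,m-1$.

**Definition 2.2.** *The regret of an algorithm is*
$$R_T=\sum_{t=1}^T\Big(\max_a\mu(\langle\phi_t(z_t,a),\theta^\star\rangle)-\mu(\langle\phi_t(z_t,a_t),\theta^\star\rangle)\Big).$$
*For a class $\mathbf D$, the minimax regret $\mathcal R(\mathbf D)$ is the infimum over algorithms of the supremum of $\mathbf E R_T$ over instances in $\mathbf D$.*

We work with the gaps
$$\Delta_t(z,a)=\max_{a'}\langle\phi_t(z,a')-\phi_t(z,a),\theta^\star\rangle$$
and their sum $S_T=\sum_t\Delta_t(z_t,a_t)$. The slope bounds give $\kappa S_T\le R_T\le LS_T$.

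## 3 A Regret Lower Bound

**Theorem 3.1.** *Let $\alpha\ge0$. For every link as in Section 2.2,*
$$\mathcal R(\mathbf D_\alpha)\ge c\cdot\max\left\{d\sqrt T,\ \frac{\sqrt{d\wedge M}\,T}{M^{1+\alpha}},\ \frac{(dT)^{2/3}}{M}\right\}.$$
*The first two terms also bound $\mathcal R(\mathbf D^\circ_\alpha)$ from below. The first and third hold for a single deterministic context sequence, with features affine in time, that is known to the learner before the grid is chosen.*

The noise is standard Gaussian throughout this section. The first and third terms use the same construction. Let $d'=d-2\ge d/3$. There is only one type of individual, so we drop $z$. The actions are an *incumbent* $a=0\in\mathbf R^{d'}$ and the *challengers* $a\in\{-1,1\}^{d'}$, with
$$\phi(u,0)=\tfrac12(1,-u,\mathbf 0),\qquad \phi(u,a)=\big(0,0,a/\sqrt{d'}\big).$$
This instance belongs to $\mathbf D_\alpha$ for every $\alpha$. We take
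$$\theta^\star=\big(\theta_1,\theta_2,\epsilon\omega/\sqrt{d'}\big),\qquad \omega\text{ uniform on }\{-1,1\}^{d'},$$
where $\theta_1,\theta_2,\epsilon$ are chosen below. Expectations include the average over $\omega$, so they bound the worst case from below.

Challenger $a$ has index $\langle\phi,\theta^\star\rangle=\epsilon\langle a,\omega\rangle/d'$. In any round in which the incumbent's index is at most zero, every action satisfies
$$\Delta_t(a)\ge\epsilon\big(1-\langle a,\omega\rangle/d'\big).\tag{3.1}$$
The next lemma is the usual hypercube argument (Dani et al., 2008; Lattimore and Szepesvári, 2020, Chapter 24). It is proved in the supplementary material.

**Lemma 3.2.** *Let $N$ be the number of challengers played before batch $m$. For $t\in I_m$, we have $\mathbf E\langle a_t,\omega\rangle\le L\epsilon\sqrt{\mathbf EN}$.*

**Proof of the first term.** Take $\theta_1=\theta_2=0$ and $\epsilon=d'/(2\max(L,1)\sqrt T)\le1/2$. Since $N\le T$, Lemma 3.2 and (3.1) give $\mathbf E\Delta_t(a_t)\ge\epsilon/2$ in every round. Hence $\mathbf ES_T\ge cd\sqrt T$. Replacing the incumbent's feature vector by zero leaves the argument unchanged and gives an instance in $\mathbf D_\alpha^\circ$.

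**Proof of the second term.** We smooth out the construction of Han et al. (2020) and Ren et al. (2022). If $M>T/4$, the second term is at most $4\sqrt d$ and follows from the first. So let $M\le T/4$, and put $n=\lfloor T/(2M)\rfloor$. Then $n\ge2$ and $n\ge T/(4M)$.

Divide the first $2Mn$ rounds into $2M$ cells of length $n$. The grid splits fewer than $M$ of them. We can therefore choose $k=d\wedge M$ cells $(s_j,s_j+n]$, $j\in[k]$, each contained in a batch.

The types are $z\in\{0,1,\dots,k\}$ and the actions are $a=\pm1$. Type $0$ has zero features. For $j\ge1$, $\phi(j,a)$ is $a$ times the $j$-th coordinate vector. The first $k$ coordinates of $\theta^\star$ are independent and uniform on $\{\pm1/\sqrt k\}$, and the rest are zero.

Fix a $C^\infty$ function $\chi:\mathbf R\to[0,1]$ that vanishes outside $(0,1)$ and equals one on $[1/4,3/4]$. With $\eta=n/T$, give type $j\ge1$ the probability
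$$p(u)(j)=c_0\,\eta^\alpha\chi\big((uT-s_j)/n\big),$$
and give the remaining mass to type $0$. The bumps are nonzero on disjoint sets. Hence $\|p(u)-p(u')\|_1\le4c_0\eta^\alpha$, and $\|p^{(i)}(u)\|_1\le2c_0\|\chi^{(i)}\|_\infty\eta^{\alpha-i}$ for $i\ge1$. For $\alpha>0$ it follows that
$$\|p^{(\ell)}(u)-p^{(\ell)}(u')\|_1\le Cc_0\,\eta^{\alpha-\ell}\big(1\wedge|u-u'|/\eta\big)\le Cc_0|u-u'|^{\alpha-\ell}.$$
For a small enough constant $c_0=c_0(\alpha)\le1$, the instance therefore lies in $\mathbf D^\circ_\alpha$.

Type $j$ occurs only in its own cell, and no reward from that cell is available while it lasts. The action taken for type $j$ is thus independent of $\theta^\star_j$, and its expected gap is $1/\sqrt k$. In at least $n/4$ rounds of the cell, type $j$ has probability $c_0\eta^\alpha$. Summing over $j$,
$$\mathbf ES_T\ge c_0\sqrt k\,n\eta^\alpha/4\ge c\sqrt k\,T/M^{1+\alpha}.$$

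**Proof of the third term.** If $M>(T/d'^2)^{1/3}$, then $(d'T)^{2/3}/M\le d'^{4/3}T^{1/3}\le d'\sqrt T$, and the first term suffices. So let $M\le(T/d'^2)^{1/3}$. A longest batch $I_m$ then has length $n\ge T/M\ge2$.

Return to the incumbent and the challengers. Put $t^\circ=t_{m-1}+\lfloor n/2\rfloor$, and take
$$\theta_1=t^\circ/(2T),\qquad\theta_2=1/2,\qquad0<\epsilon\le1/(24M).$$
Then $\|\theta^\star\|_2\le1$, and the incumbent's index in round $t$ is $(t^\circ-t)/(4T)$.

Before batch $m$, this index is at least $\lfloor n/2\rfloor/(4T)\ge1/(12M)$. Every challenger played there has gap at least $1/(24M)$. In the rounds $t^\circ<t\le t_m$, of which there are at least $T/(2M)$, the index is negative and (3.1) applies. By Lemma 3.2,
$$\mathbf ES_T\ \ge\ \frac{\mathbf EN}{24M}+\frac{T\epsilon}{2M}\max\left\{0,\ 1-\frac{L\epsilon\sqrt{\mathbf EN}}{d'}\right\}.\tag{3.2}$$

Choose $\epsilon=(d'^2/T)^{1/3}/24$, which is at most $1/(24M)$. If $\mathbf EN\ge(d'/(2L\epsilon))^2$, the first summand is at least $6(d'T)^{2/3}/(L^2M)$. Otherwise the second is at least $T\epsilon/(4M)=(d'T)^{2/3}/(96M)$. This completes the proof. □

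**Remark 3.1.** *Every action's index is affine in this example, but the largest index has a kink. The kink turns exploration before batch $m$ into a paid purchase of information, as in the trade-off between cumulative and simple regret of Bubeck et al. (2011). The learner has to keep paying long after the challengers are known to be worse. Suppose it keeps $\mathbf EN=O(d^2M^2)$ for every admissible $\epsilon$, which is the order needed to resolve gaps of size $1/M$. Then (3.2) with $\epsilon=c/M$ gives regret $\Omega(T/M^2)$. For fixed $d$, such a learner needs $T^{1/4}$ batches rather than $T^{1/6}$.*

## 4 Batched Learning with a Squared Bonus

Remark 3.1 calls for an algorithm that explores actions known to be slightly suboptimal. We obtain one by squaring the confidence width and giving it a large weight $\gamma$. An action with gap $\Delta$ then remains attractive until its width falls to about $\sqrt{\Delta/\gamma}$.

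---

**Algorithm 1** Batched Squared Bonus for GLCB (BSB-GLCB)

**Input:** $T$, $d$, $\mu$, $\kappa$; $M\ge2\log_2(4T)$; bonus weight $\gamma>0$.

**Grid choice:** $B=\lceil2T/M\rceil$ and $n_m=\min\{2^{m-1},\,B,\,T-t_{m-1}\}$, until $t_m=T$.

**Initialization:** $\lambda=d\log(eT)$; $V_0=A_0=\lambda I$; $\hat\theta_0=\mathbf 0$.

**for** each batch $m$ **do**

1. For each $t\in I_m$ in turn, play
$$a_t\in\arg\max_{a\in\mathcal A}\Big\{\langle\phi_t(z_t,a),\hat\theta_{m-1}\rangle+\gamma\|\phi_t(z_t,a)\|^2_{V_{t-1}^{-1}}\Big\},$$
and set $y_t=\phi_t(z_t,a_t)$ and $V_t=V_{t-1}+y_ty_t^\top$.
2. Receive the rewards of the batch. Set $A_m=V_{t_m}$, and let $\hat\theta_m$ solve
$$\sum_{t\in I_m}\big(r_t-\mu(\langle y_t,\theta\rangle)\big)y_t=\kappa A_{m-1}(\theta-\hat\theta_{m-1}).\tag{4.1}$$

**end for**

---

At most $\log_2T+1$ batches have $2^{m-1}<B$, and there are at most $M/2+1$ others. The grid thus has at most $M$ batches. It also satisfies $n_m\le2n_{m-1}$ and $n_m\le B\le3T/M$.

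**Remark 4.1.** *The ingredients have precedents. Squared bonuses appear in Xu and Zeevi (2020). Bounding an action's variance by its gap is central to Dudík et al. (2011) and Agarwal et al. (2014). Updating the design matrix before rewards arrive goes back to Desautels et al. (2014); see also Chan et al. (2021). Regularization of order $d$ follows Ren et al. (2022). What we add is an analysis that carries the variance–gap inequality forward in time.*

**Remark 4.2.** *Equation (4.1) is the stationarity condition of a strongly convex function, so it has exactly one solution. It is an implicit online update (Kulis and Bartlett, 2010) applied to a whole batch; see Jun et al. (2017) for online estimators in generalized linear bandits. As with upper confidence bounds, we do not claim that step 1 is tractable for every $\mathcal A$.*

### 4.1 Main Upper Bound for Expected Regret

**Theorem 4.1.** *Let $M\ge2\log_2(4T)$ and $\lambda=d\log(eT)$. With $\gamma=\sqrt T+T^{2/3}/(\lambda^{1/3}M)$, Algorithm 1 satisfies, for every $\alpha\ge0$ and every instance in $\mathbf D_\alpha$,*
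$$\mathbf ER_T\le C\left(\lambda\sqrt T+\frac{\sqrt{\lambda\wedge M}\,T}{M^{1+\alpha}}+\frac{(\lambda T)^{2/3}}{M}\right).$$
*With $\gamma=\sqrt T$, the same bound holds on $\mathbf D_\alpha^\circ$ without the last term.*

When $M<2\log_2(4T)$, the trivial bound $2LT$ is already $\tilde O(T/M^{1+\alpha})$. Together with Theorem 3.1, this gives the minimax rates.

**Corollary 4.2.** *For $\alpha\ge0$, $d\ge3$, $T\ge d^2$ and $1\le M\le T$,*
$$\mathcal R(\mathbf D^\circ_\alpha)=\tilde\Theta\left(d\sqrt T+\frac{\sqrt{d\wedge M}\,T}{M^{1+\alpha}}\right),\qquad
\mathcal R(\mathbf D_\alpha)=\tilde\Theta\left(d\sqrt T+\frac{\sqrt{d\wedge M}\,T}{M^{1+\alpha}}+\frac{(dT)^{2/3}}M\right).$$
*Up to logarithmic factors, the number of batches needed for regret $\tilde O(d\sqrt T)$ is*
$$M^\circ_\alpha=(T/d)^{\frac1{2+2\alpha}}\wedge(T/d^2)^{\frac1{1+2\alpha}}\ \text{ on }\mathbf D^\circ_\alpha,\qquad \max\{M_\alpha^\circ,\ (T/d^2)^{1/6}\}\ \text{ on }\mathbf D_\alpha .$$

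The two rates agree for $\alpha\le2$, because $(dT)^{2/3}/M=(d\sqrt T)^{2/3}(T/M^3)^{1/3}\le d\sqrt T+T/M^3$.

## 5 Regret Analysis

We prove Theorem 4.1 from three lemmas. Lemmas 5.1 and 5.3 are proved in the supplementary material. Let $e_m=\hat\theta_m-\theta^\star$ and $\beta^2=(1+2/\kappa^2)\lambda$.

The first lemma splits the estimation error in two. One part is controlled by the current design matrix. The other is controlled only by the matrix from the start of the batch, but its coefficients are square-summable over batches.

**Lemma 5.1.** *There are random variables $b_m,\delta_m\ge0$ such that, for all $t\in I_m$ and $y\in\mathbf R^d$,*
$$|\langle y,e_{m-1}\rangle|\le b_m\|y\|_{V_{t-1}^{-1}}+\delta_m\|y\|_{A_{m-1}^{-1}}.\tag{5.1}$$
*They satisfy $\mathbf Eb_m^2\le3\beta^2$, $\ \mathbf E\sum_m\delta_m^2\le\beta^2$ and $\mathbf E\sum_m\delta_m\le\beta\sqrt{2\lambda\wedge M}$.*

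Next we measure how far the width of an action exceeds what its gap permits. For $t\in I_m$, define
$$w_t(z)=\sup_a\Big\{\|\phi_t(z,a)\|_{V_{t-1}^{-1}}-\sqrt{3\Delta_t(z,a)/\gamma}\Big\},$$
$$v_t(z)=\sup_a\Big\{\|\phi_t(z,a)\|_{A_{m-1}^{-1}}-K\sqrt{\Delta_t(z,a)/\gamma}\Big\}.$$
The constant $K=K(\alpha)$ is fixed in Lemma 5.3; for $\alpha=0$ take $K=1$. Both functions take values in $[0,\lambda^{-1/2}]$, since an optimal action has gap zero. The function $w_t$ is determined before round $t$, and $v_t$ is determined before batch $m$.

**Lemma 5.2.** *If (5.1) holds, then for $t\in I_m$,*
$$\Delta_t(z_t,a_t)+\gamma w_t(z_t)^2\le3\gamma\|y_t\|^2_{V_{t-1}^{-1}}+\frac{2(b_m^2+K^2\delta_m^2)}{\gamma}+4\delta_mv_t(z_t).$$

*Proof.* Fix an action $a$, let $y=\phi_t(z_t,a)$, and suppress $z_t$. Write $|\cdot|_t$ for $\|\cdot\|_{V_{t-1}^{-1}}$ and $|\cdot|_*$ for $\|\cdot\|_{A_{m-1}^{-1}}$. The choice of $a_t$ and (5.1) give
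$$\Delta_t(a_t)-\Delta_t(a)+\gamma|y|_t^2\le\gamma|y_t|_t^2+b_m(|y|_t+|y_t|_t)+\delta_m(|y|_*+|y_t|_*).$$
By the definition of $v_t$ and the inequality of arithmetic and geometric means,
$$b_m|y|_t\le\frac\gamma2|y|_t^2+\frac{b_m^2}{2\gamma},\qquad\delta_m|y|_*\le\delta_mv_t+\frac{\Delta_t(a)}2+\frac{K^2\delta_m^2}{2\gamma}.$$
The same bounds hold for $(y_t,a_t)$. Substituting all four and multiplying by two,
$$\Delta_t(a_t)+\big(\gamma|y|_t^2-3\Delta_t(a)\big)\le3\gamma|y_t|_t^2+\frac{2(b_m^2+K^2\delta_m^2)}\gamma+4\delta_mv_t.$$
Since $(p-q)^2\le p^2-q^2$ for $p\ge q\ge0$, the supremum of the bracket over $a$ is at least $\gamma w_t^2$. □

The term $\gamma w_t^2$ on the left records the exploration done in round $t$. It will pay for $v$ in the following batch. Write $P_tf=\int fp_t\,d\nu$ and $\bar\alpha=\alpha\wedge2$. Call batch $m$ *regular* if $m\ge2$ and $n_{m-1}\ge2(\ell+1)$.

**Lemma 5.3.** *Let $\alpha>0$. There are a constant $K=K(\alpha)$ and deterministic numbers $G_t\ge0$ with $\sum_tG_t\le CTM^{-\bar\alpha}$ such that, for every regular batch $m$ and every $t\in I_m$,*
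$$P_tv_t\le\frac C{n_{m-1}}\sum_{s\in I_{m-1}}P_sw_s+\frac{C}{M^\alpha\sqrt\lambda}+C\sqrt{G_t/\gamma}.$$
*On $\mathbf D_\alpha^\circ$ one may take $G_t=0$.*

The middle term is the error of polynomial extrapolation, and it improves with $\alpha$. The numbers $G_t$ account for the kinks of the largest index. Their sum stops improving at $\alpha=2$.

**Proof of Theorem 4.1.** Let $X_m=\sum_{t\in I_m}v_t(z_t)$ and $Q=\mathbf E\sum_tw_t(z_t)^2$. Sum Lemma 5.2 over $t$. By Lemma 5.1 and the potential bound in Lemma S.1,
$$\mathbf ES_T+\gamma Q\le6\gamma\lambda+\frac{C\lambda T}\gamma+4\,\mathbf E\sum_m\delta_mX_m.\tag{5.2}$$
If $\alpha=0$, we use $X_m\le B/\sqrt\lambda$. The last term is then at most $C\sqrt{\lambda\wedge M}\,T/M$, and the theorem follows for both choices of $\gamma$.

Now let $\alpha>0$. Given the earlier batches, $X_m$ is a sum of $n_m$ independent variables in $[0,\lambda^{-1/2}]$, with mean $\bar X_m=\sum_{t\in I_m}P_tv_t$. By the Cauchy–Schwarz inequality,
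$$\mathbf E\sum_m\delta_m(X_m-\bar X_m)\le\beta\sqrt{T/\lambda}\le C\sqrt T.$$
A batch that is not regular has $n_m\le4(\ell+1)$. Together, these batches contribute at most $C\lambda^{-1/2}\,\mathbf E\sum_m\delta_m\le C\sqrt\lambda$ to $\mathbf E\sum_m\delta_m\bar X_m$.

For a regular batch, Lemma 5.3 and $n_m\le2n_{m-1}$ give
$$4\delta_m\bar X_m\le C\delta_m\sum_{s\in I_{m-1}}P_sw_s+\frac{CB\delta_m}{M^\alpha\sqrt\lambda}+C\delta_m\sum_{t\in I_m}\sqrt{G_t/\gamma}.$$
We sum each of the three terms over $m$ and take expectations.

- For the first, use $C\delta_mP_sw_s\le\gamma P_s(w_s^2)+C^2\delta_m^2/(4\gamma)$. Since $z_s$ is independent of the function $w_s$, we have $\mathbf EP_s(w_s^2)=\mathbf Ew_s(z_s)^2$. The total is at most $\gamma Q+C\lambda B/\gamma$.
- For the second, Lemma 5.1 gives a total of at most $C\sqrt{\lambda\wedge M}\,T/M^{1+\alpha}$.
- For the third, Cauchy–Schwarz gives a total of at most $C\beta\sqrt{B\sum_tG_t/\gamma}$.

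The quantity $\gamma Q$ is finite and cancels in (5.2). Both choices of $\gamma$ satisfy $\gamma\ge\sqrt T$, so
$$\mathbf ES_T\le C\left(\gamma\lambda+\frac{\sqrt{\lambda\wedge M}\,T}{M^{1+\alpha}}+T\sqrt{\frac{\lambda}{\gamma M^{1+\bar\alpha}}}\right).\tag{5.3}$$
On $\mathbf D^\circ_\alpha$ the last term is absent, which proves the second claim.

For the first claim, $\gamma\lambda=\lambda\sqrt T+(\lambda T)^{2/3}/M$. If $\alpha\ge2$, then $\gamma\ge T^{2/3}/(\lambda^{1/3}M)$ bounds the last term of (5.3) by $(\lambda T)^{2/3}/M$. If $\alpha<2$, then $\gamma\ge\sqrt T$ bounds it by
$$\sqrt{\lambda\sqrt T\cdot T/M^{1+\alpha}}\le\lambda\sqrt T+T/M^{1+\alpha}.$$
Finally, $R_T\le LS_T$. □

The same lemmas show that the lower bound depends on the grid being fixed. The following is the determinant-doubling rule of Abbasi-Yadkori et al. (2011), applied to our algorithm.

**Proposition 5.4.** *Suppose that the contexts are deterministic and known in advance, and that each batch length may be chosen at the start of its batch. Then $2\lambda+1$ batches suffice for $\mathbf ER_T\le C\lambda\sqrt T$.*

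## 6 Conclusion

For grids fixed in advance, we have determined up to logarithmic factors how much smooth drift of the contexts reduces the cost of batching in GLCB. Reweighting a fixed population becomes steadily cheaper as it becomes smoother. Moving the features does not: beyond two derivatives, the cost comes from changes in which action is best, and $(T/d^2)^{1/6}$ batches are needed. We have not optimized the dependence on $\kappa$, $L$ or $\log T$. The third lower bound uses at least three actions, and the rate with only two actions remains open.

# Supplementary material

## S.1 Auxiliary results

The first lemma collects standard determinant estimates (Abbasi-Yadkori et al., 2011).

**Lemma S.1.** *Let $D_m=A_m-A_{m-1}$. Then*
$$\sum_t\|y_t\|^2_{V_{t-1}^{-1}}\le2\lambda,\qquad\sum_m\mathsf{Tr}(A_m^{-1}D_m)\le\lambda.$$
*At most $2\lambda$ batches have $\det A_m>2\det A_{m-1}$. Moreover, if $0\prec A\preceq A'$ and $\det A'\le2\det A$, then $A'\preceq2A$.*

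*Proof.* We have $\log(\det V_T/\det V_0)\le d\log(1+T)\le\lambda$, which bounds the number of doublings. The first inequality follows from $\det V_t=(1+\|y_t\|^2_{V_{t-1}^{-1}})\det V_{t-1}$ and $x\le2\log(1+x)$ on $[0,1]$. If $\rho_i\ge1$ are the eigenvalues of $A_{m-1}^{-1}A_m$, then
$$\mathsf{Tr}(A_m^{-1}D_m)=\sum_i(1-1/\rho_i)\le\sum_i\log\rho_i,$$
and the right side telescopes over $m$. For the last claim, the eigenvalues of $A^{-1}A'$ are at least one and have product at most two. □

The second lemma is a discrete inequality of Remez type.

**Lemma S.2.** *Let $I$ be a set of $n\ge2(\ell+1)$ consecutive integers, all within distance $3n$ of $t$. Let $J\subseteq I$ have $|J|\ge n/2$. For every polynomial $q$ of degree at most $\ell$ with values in a normed space,*
$$\|q(t)\|\le\frac{C_0}n\sum_{s\in J}\|q(s)\|,$$
*where $C_0$ depends only on $\ell$.*

*Proof.* List $J$ as $s_1<s_2<\cdots$, and let $k=\lfloor|J|/(\ell+1)\rfloor\ge n/(4(\ell+1))$. For $i\in[k]$, the nodes $s_i,s_{i+k},\dots,s_{i+\ell k}$ are at least $k$ apart. Their Lagrange coefficients at $t$ are therefore at most $(3n/k)^\ell\le(12(\ell+1))^\ell$ in absolute value. Apply the triangle inequality to each interpolation formula, and average over these $k$ disjoint sets of nodes. □

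## S.2 Proofs for the lower bound

### S.2.1 Proof of Lemma 3.2

Let $\mathbb P_\omega$ be the law, given $\omega$, of the internal randomness and the rewards received before batch $m$. The action $a_t$ is a function of these data. Let $\omega^i$ be $\omega$ with coordinate $i$ flipped. The flip leaves the incumbent's mean unchanged, and moves each challenger's mean by at most $2L\epsilon/d'$. By the chain rule and Pinsker's inequality,
$$D_{\rm KL}(\mathbb P_\omega,\mathbb P_{\omega^i})\le\frac{2L^2\epsilon^2}{d'^2}\mathbf E_\omega N,\qquad{\rm TV}(\mathbb P_\omega,\mathbb P_{\omega^i})\le\frac{L\epsilon}{d'}\sqrt{\mathbf E_\omega N}.$$
Since $|a_{t,i}|\le1$, pairing $\omega$ with $\omega^i$ and applying Jensen's inequality gives
$$\mathbf E[\omega_ia_{t,i}]=2^{-d'}\sum_\omega\frac{\omega_i}2\big(\mathbf E_\omega a_{t,i}-\mathbf E_{\omega^i}a_{t,i}\big)\le\frac{L\epsilon}{d'}\sqrt{\mathbf EN}.$$
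Sum over $i\in[d']$. □

## S.3 Proofs for the upper bound

### S.3.1 Proof of Lemma 5.1

Define $Z_m=\kappa^{-1}\sum_{t\in I_m}\xi_ty_t$ and
$$H_m(e)=A_{m-1}(e-e_{m-1})+\frac1\kappa\sum_{t\in I_m}\big[\mu(\langle y_t,\theta^\star+e\rangle)-\mu(\langle y_t,\theta^\star\rangle)\big]y_t.$$
Equation (4.1) reads $H_m(e_m)=Z_m$. Since $\mu'\ge\kappa$,
$$\langle H_m(e)-H_m(e'),e-e'\rangle\ge\|e-e'\|^2_{A_m}.\tag{S.1}$$
For the same reason, $\langle H_m(e),e\rangle\ge\langle A_{m-1}(e-e_{m-1}),e\rangle+\|e\|_{D_m}^2$. Expanding the inner product gives
$$2\langle H_m(e),e\rangle\ge\|e\|^2_{A_m}-\|e_{m-1}\|^2_{A_{m-1}}+\|e-e_{m-1}\|^2_{A_{m-1}}.\tag{S.2}$$

Let $e_m^0$ solve $H_m(e)=0$; this is the update without noise. By (S.1), $\|e_m-e_m^0\|_{A_m}\le\|Z_m\|_{A_m^{-1}}$. By (S.2), $\|e_m^0\|_{A_m}\le\|e_{m-1}\|_{A_{m-1}}$. In particular, every $e_m$ is square-integrable, by induction.

Let $\mathcal G_m$ be generated by the earlier batches together with the contexts and actions of batch $m$. These actions do not depend on the noise in batch $m$. So, given $\mathcal G_m$, the vector $Z_m$ has mean zero and covariance at most $D_m/\kappa^2$, while $e_m^0$ is fixed. Therefore
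$$\mathbf E[\langle Z_m,e_m\rangle\mid\mathcal G_m]=\mathbf E[\langle Z_m,e_m-e^0_m\rangle\mid\mathcal G_m]\le\kappa^{-2}\,\mathsf{Tr}(A_m^{-1}D_m).$$
Taking $e=e_m$ in (S.2),
$$\mathbf E\Big[\|e_m\|^2_{A_m}+\|e_m-e_{m-1}\|^2_{A_{m-1}}\,\Big|\,\mathcal G_m\Big]\le\|e_{m-1}\|^2_{A_{m-1}}+\frac2{\kappa^2}\mathsf{Tr}(A_m^{-1}D_m).\tag{S.3}$$
Sum over batches, and use $\|e_0\|_{A_0}^2\le\lambda$ and Lemma S.1. For every $m$,
$$\mathbf E\|e_m\|^2_{A_m}+\mathbf E\sum_{j\le m}\|e_j-e_{j-1}\|^2_{A_{j-1}}\le\beta^2.\tag{S.4}$$

We now define $b_m$ and $\delta_m$.

- If $\det A_m>2\det A_{m-1}$, set $b_m=\|e_m\|_{A_m}$ and $\delta_m=\|e_m-e_{m-1}\|_{A_{m-1}}$.
- Otherwise, set $b_m=\|e_{m-1}\|_{A_m}$ and $\delta_m=0$. In this case $b_m^2\le2\|e_{m-1}\|^2_{A_{m-1}}$ by Lemma S.1.

In both cases, (5.1) follows from Cauchy–Schwarz and $V_{t-1}\preceq A_m$. The two second-moment bounds follow from (S.4). At most $2\lambda\wedge M$ of the $\delta_m$ are nonzero, so Cauchy–Schwarz gives the last bound. □

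### S.3.2 Proof of Lemma 5.3

**Step 1: how gaps change.** We construct functions $g_{j,t}(z)\ge0$, for $1\le j<t\le T$, such that for all $z$ and $a$,
$$\Delta_{t-j}(z,a)\le2\Delta_t(z,a)+g_{j,t}(z),\qquad\sum_{t>j}P_tg_{j,t}\le12\,T(j/T)^{\bar\alpha}.\tag{S.5}$$
On $\mathbf D_\alpha^\circ$ the gaps do not depend on time, and we take $g_{j,t}=0$.

In general, fix $z$, and write $f_t(a)=\langle\phi_t(z,a),\theta^\star\rangle$ and $F_t=\max_af_t(a)$. Over $j$ rounds, each of these changes by at most $(j/T)^{\alpha\wedge1}$. The first inequality in (S.5) thus holds with $g_{j,t}=2(j/T)^{\alpha\wedge1}$. We use this choice if $\alpha\le1$, where it also gives the second inequality, and if $t+j>T$.

If $\alpha>1$ and $t+j\le T$, set
$$g_{j,t}=F_{t-j}+F_{t+j}-2F_t+2(j/T)^{\bar\alpha}.$$
A first-order Taylor expansion gives $f_{t-j}(a)+f_{t+j}(a)\ge2f_t(a)-2(j/T)^{\bar\alpha}$. Hence
$$\Delta_{t-j}(z,a)+\Delta_{t+j}(z,a)\le2\Delta_t(z,a)+g_{j,t}.$$
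This implies the first inequality in (S.5). Taking $a$ optimal at time $t$ shows that $g_{j,t}\ge0$.

It remains to sum over $t$ when $\alpha>1$. The second differences $(F_{t+j}-F_t)-(F_t-F_{t-j})$ telescope. At most $2j$ first differences survive, each of size at most $j/T$. The at most $j$ rounds with $t+j>T$ add at most $2j^2/T$. For every $z$, therefore,
$$\sum_{t>j}g_{j,t}(z)\le4j^2/T+2T(j/T)^{\bar\alpha}\le6T(j/T)^{\bar\alpha}.$$
Since $\int\max_tp_t\,d\nu\le1+\sum_{t\ge2}\|p_t-p_{t-1}\|_1\le2$, the second inequality in (S.5) follows.

**Step 2: the numbers $G_t$.** Put $G_t=0$ in the first batch. For $t\in I_m$ with $m\ge2$, put
$$G_t=\frac1{n_{m-1}}\sum_{s\in I_{m-1}}P_tg_{t-s,t}.$$
The lags here satisfy $t-s\le3n_{m-1}$. By (S.5), all rounds whose preceding batch has a given length $n$ together contribute at most $36\,T(3n/T)^{\bar\alpha}$ to $\sum_tG_t$. The possible lengths are $B$ and the powers of two below $B$. Summing the geometric series,
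$$\sum_tG_t\le CT(B/T)^{\bar\alpha}\le CTM^{-\bar\alpha}.$$

**Step 3: extrapolating the density.** Fix a regular batch $m$ and $t\in I_m$. Write $I=I_{m-1}$ and $n=n_{m-1}$. For $s\in I$ we have $(t-s)/T\le6/M$. The degree-$\ell$ Taylor polynomial at $t/T$ of any $\alpha$-smooth map therefore has error at most $(6/M)^\alpha$ at $s/T$.

Let $q_s$ be this polynomial for $p$, evaluated at $s/T$. Fix versions of its coefficients so that $q_t=p_t$. The function
$$\rho(z)=\frac1n\sum_{s\in I}|p_s(z)-q_s(z)|$$
satisfies $\int\rho\,d\nu\le(6/M)^\alpha$.

Let $\pi(z)$ be a median of $(p_s(z))_{s\in I}$. The two sets
$$J^-(z)=\{s\in I:p_s(z)\le\pi(z)\},\qquad J^+(z)=\{s\in I:p_s(z)\ge\pi(z)\}$$
each have at least $n/2$ elements. Lemma S.2, applied to $s\mapsto q_s(z)$ on $J^-(z)$, gives
$$p_t(z)\le C_0\big(\pi(z)+\rho(z)\big).\tag{S.6}$$

**Step 4: extrapolating the features.** Apply Lemma S.2 on $J^+(z)$ to the Taylor polynomial of $\phi(z,\cdot,a)$, in the norm $\|\cdot\|_{A_{m-1}^{-1}}\le\lambda^{-1/2}\|\cdot\|_2$. This gives
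$$\|\phi_t(z,a)\|_{A_{m-1}^{-1}}\le\frac{C_0}n\sum_{s\in J^+(z)}\|\phi_s(z,a)\|_{A_{m-1}^{-1}}+\frac{C}{M^\alpha\sqrt\lambda}.$$
For $s\in I$ we have $V_{s-1}\preceq A_{m-1}$. The definition of $w_s$ and (S.5) then give
$$\|\phi_s(z,a)\|_{A_{m-1}^{-1}}\le w_s(z)+\sqrt{6\Delta_t(z,a)/\gamma}+\sqrt{3g_{t-s,t}(z)/\gamma}.$$
Choose $K=\sqrt6\,C_0$, and take the supremum over $a$:
$$v_t(z)\le\frac{C_0}n\sum_{s\in J^+(z)}w_s(z)+\frac C{M^\alpha\sqrt\lambda}+\frac Cn\sum_{s\in I}\sqrt{g_{t-s,t}(z)/\gamma}.\tag{S.7}$$

**Step 5: integration.** On $J^+(z)$ we have $\pi(z)\le p_s(z)$. Together with (S.6) and $0\le w_s\le\lambda^{-1/2}$, this yields
$$\frac{p_t(z)}n\sum_{s\in J^+(z)}w_s(z)\le\frac{C_0}n\sum_{s\in I}p_s(z)w_s(z)+\frac{C_0\,\rho(z)}{\sqrt\lambda}.$$
Multiply (S.7) by $p_t(z)$, insert this bound, and integrate against $\nu$. By Jensen's inequality, the last term of (S.7) contributes at most $C\sqrt{G_t/\gamma}$. This proves the lemma. □

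### S.3.3 Proof of Proposition 5.4

Use the action rule and estimator of Algorithm 1 with $\gamma=\sqrt T$. End batch $m$ at the first $t$ with $\det V_t>2\det A_{m-1}$, or at $T$. The actions in batch $m$ are determined by $\hat\theta_{m-1}$, $A_{m-1}$ and the known contexts. Hence $t_m$ can be computed when the batch starts. By Lemma S.1, there are at most $2\lambda+1$ batches.

For $t\in I_m$ we have $V_{t-1}\preceq2A_{m-1}$. So (5.1) holds with $\delta_m=0$ and $b_m=\sqrt2\,\|e_{m-1}\|_{A_{m-1}}$.

Since $t_m$ is determined before batch $m$, inequality (S.3) still holds, and the event $\{t_m<t\}$ belongs to $\mathcal G_m$. Multiply (S.3) by the indicator of this event and sum over $m$. This gives $\mathbf Eb_{m(t)}^2\le2\beta^2$ for every $t$, where $m(t)$ is the batch containing $t$. Lemmas 5.2 and S.1 now yield
$$\mathbf ES_T\le6\gamma\lambda+4\beta^2T/\gamma\le C\lambda\sqrt T.\qquad\square$$
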